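\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\epf}{\hfill$\blacksquare$}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Markov decision processes with reversible optimal strategies}\\[3ex]
{\bf Abstract}
\end{center}

Call a Markov decision problem optimally reversible if, whatever symmetric reward on transitions is added to it, the best average reward is attained by a reversible chain. We determine all such problems with finitely many communicating states, compact action sets and continuous data. On each block of the transition graph there are only three possibilities. The jumps follow a fixed reversible chain, or their law is chosen freely at a price proportional to its relative entropy from a reversible chain, or the next state is chosen outright, with symmetric edge rewards. The optimal reward is determined by a recursion over the blocks, in which those of the second kind enter through a Gaussian free field. We also treat rewards that depend only on the state. On a class of graphs that includes hypercubes of dimension at least three, and under a full support assumption, reversibility for all such rewards forces the optimal chain to be a time-changed chain of Metropolis--Hastings type.

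\section{Introduction}

We ask when the solution of an average-reward Markov decision problem is a reversible Markov chain. Cogill and Peng \cite{CP} introduced the reversible Markov decision problems (RMDPs), in which every stationary strategy gives an irreducible reversible chain. Anantharam \cite{A} classified them, for finite state and action spaces, and the class turned out to be small. The controller can change the holding probabilities and can choose among blocks of the transition graph, but cannot steer within a block.

Asking that every strategy be reversible leaves out important examples. In the linearly solvable problems of Todorov \cite{T} most strategies are irreversible. Yet Bierkens and Kappen \cite{BK} observed that the optimal strategy is reversible whenever the passive dynamics is reversible and the costs are symmetric. The same issue arises in stochastic thermodynamics. Protocols of least entropy production for jump processes generally violate detailed balance \cite{RS}, and a modified cost has recently been proposed to restore it \cite{DM}. These works each study a particular cost.

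Our main result, Theorem~\ref{thm:main}, classifies the communicating finite-state problems that have a reversible optimal strategy for every symmetric reward. The action sets are compact and the data continuous. Nothing is assumed about the graph, about differentiability, or about the irreducibility of individual strategies. The answer is that RMDPs, linearly solvable problems and deterministic problems on undirected graphs, glued at cutvertices, are the only examples. Relative entropy does not appear in the hypothesis, and is forced by it. The classification in \cite{A} is a special case.

Theorem~\ref{thm:dp} determines the optimal reward of every problem in this class. It gives the Gaussian free field, whose relevance to control was suggested in \cite{A}, an exact role in the optimization. Theorem~\ref{thm:mh} concerns the weaker requirement in which the added reward depends only on the state. Under assumptions on the graph and on the supports of the optimal actions, this requirement characterizes dynamics of Metropolis--Hastings type.

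\section{Setup}

Let $\X$ be a finite set of at least two states. State $i$ has a nonempty compact metric space $U_i$ of actions, which may be finite. The transition probabilities $p_{ij}(u)$ and the reward $r(i,u)$ are continuous in $u\in U_i$. A stationary strategy chooses a probability measure on each $U_i$. Throughout, the problem is {\em communicating}: at least one stationary strategy has an irreducible transition probability matrix (TPM).

Only the best way of producing a given row of transition probabilities matters. For $x\in\R^\X$ put
\[
R_i(x):=\max\Big\{\int r(i,u)\,\nu(du):\ \int p_{ij}(u)\,\nu(du)=x_j\text{ for all }j\Big\},
\]
where $\nu$ runs over the finite nonnegative measures on $U_i$ and $\max\emptyset=-\infty$. This function is concave, positively homogeneous and upper semicontinuous. Its domain $D_i:=\{R_i>-\infty\}$ is a closed convex cone of nonnegative vectors.

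For a matrix $q$ on $\X$, write $q_i$ for its $i$th row and $\bar q:=(q+q^T)/2$. The sum of the entries of a nonnegative vector or matrix is denoted by $|\cdot|$. A {\em flow} is a nonnegative matrix whose $i$th row and $i$th column have the same sum, for every $i$. Put $R(q):=\sum_iR_i(q_i)$, and call $q$ {\em feasible} if $R(q)>-\infty$. The feasible flows with $|q|=1$ are the occupation measures $(\pi_ip_{ij})$ of stationary strategies started from a stationary distribution $\pi$. Such a stationary chain is reversible iff $q$ is symmetric. We allow $\pi$ to vanish at some states.

Suppose an additional reward $s_{ij}$ is paid at each transition from $i$ to $j$. The optimal long-run average reward is then given by the usual program over occupation measures (see \cite{ABFGM,Ba}),
\begin{equation}\label{eq:beta}
\beta(s):=\max\{R(q)+\langle s,q\rangle:\ q\text{ a flow},\ |q|=1\}.
\end{equation}

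\begin{definition}
The problem is {\em optimally reversible} if, for every symmetric matrix $s$, the maximum in \eqref{eq:beta} is attained at a symmetric flow.
\end{definition}

The symmetric rewards are those that pay the same for a path and for its time reversal. They include rewards $f_i$ for being in state $i$, since these have the same effect in \eqref{eq:beta} as $s_{ij}=(f_i+f_j)/2$.

\section{Initial results}

The following lemma removes $s$ from the definition. It is proved in Appendix~\ref{app:sym}.

\begin{lemma}\label{lem:sym}
A problem is optimally reversible iff
\begin{equation}\label{eq:sym}
R(\bar q)\ge R(q)\quad\text{for every flow }q.
\end{equation}
In that case there is a simple connected graph $G$ on $\X$ such that, for $i\ne j$, some action has $p_{ij}(u)>0$ iff $ij$ is an edge of $G$.
\end{lemma}

As in \cite{A}, we call $G$ the {\em canonical graph}. Three known families are optimally reversible, for apparently unrelated reasons. In the first two, $P^{(0)}$ is an irreducible reversible TPM with stationary distribution $\pi^{(0)}$.

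\begin{example}\label{ex:rmdp}
Let $p_{ij}(u)=\rho(i,u)p^{(0)}_{ij}$ for $j\ne i$, with $0<\rho\le1$ and $r$ arbitrary. Here every strategy is reversible \cite{CP,A}.
\end{example}

\begin{example}\label{ex:kl}
Let an action at $i$ be any probability distribution $u$ on the support of the row $p^{(0)}_i$. Put $p_{ij}(u)=u_j$ and $r(i,u)=-\tau\sum_ju_j\log(u_j/p^{(0)}_{ij})$, where $\tau>0$. An exponential substitution makes the dynamic programming equation linear \cite{T}. For symmetric $s$ the optimal chain is the Doob transform of a symmetric matrix, and so is reversible \cite{BK}.
\end{example}

\begin{example}\label{ex:det}
On a connected graph, let the controller move to any neighbor it likes and collect $c_{ij}=c_{ji}$. It is optimal to go back and forth along a best edge.
\end{example}

\section{A characterization of optimally reversible problems}

A {\em block} of a connected graph is a maximal connected subgraph having no cutvertex of its own \cite[Sec.~3.1]{D}. The blocks partition the edges and are arranged in a tree. Given a block $B$ and a vertex $j$, all paths from $j$ to $B$ enter $B$ at the same vertex, which we call the vertex of $B$ {\em nearest} to $j$.

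For $i\in B$, let $N_B(i)$ be the set of neighbors of $i$ in $B$. For a vector $x$, thought of as a row at $i$, put
\[
x(B):=\sum_{j\in N_B(i)}x_j,\qquad m_i(x):=\big(x_i,\,(x(B):B\ni i)\big).
\]
Thus $m_i(x)$ records the mass that stays at $i$ and the mass sent into each block.

\begin{example}\label{ex:general}
Let $G$ be a simple connected graph on $\X$. Declare each block to be {\em rigid} or {\em free}, with single edges always rigid.

A rigid block carries positive edge weights $c_{ij}=c_{ji}$. We set $E_{i,B}(x):=0$ if $(x_j:j\in N_B(i))$ is a multiple of $(c_{ij}:j\in N_B(i))$, and $E_{i,B}(x):=-\infty$ otherwise.

A free block carries real edge weights $c_{ij}=c_{ji}$ and a {\em temperature} $\tau_B\in[0,\infty)$. We set
\[
E_{i,B}(x):=\sum_{j\in N_B(i)}x_j\Big(c_{ij}-\tau_B\log\frac{x_j}{x(B)}\Big),
\]
where terms with $x_j=0$ are zero.

Call a problem {\em blockwise linear} if, for some such data and some functions $\Phi_i$ with values in $[-\infty,\infty)$,
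\begin{equation}\label{eq:form}
R_i(x)=\Phi_i(m_i(x))+\sum_{B\ni i}E_{i,B}(x)
\end{equation}
for all $x\ge0$ supported on $i$ and its neighbors, and $R_i(x)=-\infty$ for all other $x$.

In words, the controller first chooses whether to stay or which block to enter, under arbitrary constraints and rewards. It then moves within that block as in Example~\ref{ex:rmdp} if the block is rigid, as in Example~\ref{ex:kl} if $\tau_B>0$, and as in Example~\ref{ex:det} if $\tau_B=0$. In the second case the reference chain is the walk with edge weights $e^{c_{ij}/\tau_B}$.

We check that such a problem satisfies $R(q^T)=R(q)$ for every flow $q$. Let $i\in B$. The only edges leaving the set of vertices whose nearest vertex in $B$ is $i$ are the edges of $B$ at $i$. Balance across this cut gives $q_i(B)=(q^T)_i(B)$. Hence the terms $\Phi_i$ are unchanged by transposition, and $q$ restricts to a flow on the edges of each block. A free block contributes
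\[
\sum_{i,j}c_{ij}q_{ij}-\tau_B\sum_{i,j}q_{ij}\log q_{ij}+\tau_B\sum_{i\in B}q_i(B)\log q_i(B),
\]
where the first two sums run over the directed edges of $B$. This too is unchanged. A rigid block contributes $-\infty$ unless $q_{ij}=\kappa_ic_{ij}$ on $B$ for some $(\kappa_i)$. In that case balance makes $\kappa$ harmonic, hence constant, and $q=q^T$ on $B$. The same reasoning applies to $q^T$, so the two contributions agree.
\end{example}

Our main theorem says that there are no other examples. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For a communicating Markov decision problem with finitely many states, compact action sets and continuous data, the following are equivalent.
\begin{enumerate}
\item[(a)] The problem is optimally reversible.
\item[(b)] $R(q^T)=R(q)$ for every flow $q$.
\item[(c)] The problem is blockwise linear.
\end{enumerate}
\end{theorem}

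Thus, if reversible strategies always suffice, then the time reversal of every stationary controlled chain can itself be implemented, with at least the same reward. The theorem also shows how special Example~\ref{ex:kl} is. On a graph with a cycle, it ceases to be optimally reversible if relative entropy is replaced by the $\chi^2$ divergence, or if $\tau$ differs at two states of one cycle.

\begin{corollary}\label{cor}
Consider an optimally reversible problem. If the action sets are finite, every free block has temperature zero. If every stationary strategy is irreducible, every block is rigid and every stationary strategy is reversible.
\end{corollary}

Indeed, with finitely many actions $R_i$ is piecewise linear, which rules out $\tau_B>0$. Next, let $ij$ be an edge of a free block $B$. By \eqref{eq:form}, the controller can arrange that within $B$ the state $i$ moves only to $j$, and $j$ only to $i$. A third vertex of $B$ is then inaccessible from $i$. Finally, when all blocks are rigid, Example~\ref{ex:general} shows that every feasible flow is symmetric.

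The second part of the corollary gives the conclusion of \cite[Thm.~2]{A}, with reversibility assumed only of optimal strategies.

\section{Dynamic programming and the Gaussian free field}

Adding a symmetric reward preserves the form \eqref{eq:form}, so it is enough to find $\beta:=\beta(0)$ for a blockwise linear problem. We give a test for whether $\beta\le b$, for a trial value $b\in\R$. Recursions with a trial value are known for skip-free problems on trees \cite{C}. Our treatment of a block of positive temperature uses the exponential substitution of \cite{T}.

Fix a root state $o$, and let $a(B)$ be the vertex of $B$ nearest to $o$. Each $i\ne o$ lies in exactly one block $B(i)$ with $a(B(i))\ne i$. Working from the leaves to the root, we define numbers $\gamma_i$ and $v_B$ in $(-\infty,\infty]$. First,
\[
\gamma_i:=\sup_m\Big\{\Phi_i(m)-b|m|+\sum_{B:\,a(B)=i}m_Bv_B\Big\}.
\]
Here $m=(m_0,(m_B:B\ni i))$ satisfies $m_0\ge0$, all $m_B>0$ and $\Phi_i(m)>-\infty$. It is normalized by $m_{B(i)}=1$ if $i\ne o$, and by $|m|=1$ if $i=o$.

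Next let $a=a(B)$. If $\gamma_i=\infty$ for some $i\in B\setminus\{a\}$, put $v_B:=\infty$. Otherwise there are three cases.
\begin{itemize}
\item If $B$ is rigid, $v_B:=\sum_{i\in B\setminus\{a\}}\gamma_ic_i/c_a$, where $c_i:=\sum_{j\in N_B(i)}c_{ij}$.
\item If $B$ is free and $\tau_B=0$, then $v_B$ is the supremum of the total reward of a walk in $B$ from $a$ to its first return to $a$. The walk collects $c_{ij}$ on each edge and $\gamma_i$ at each visit to $i\ne a$.
\item If $B$ is free and $\tau:=\tau_B>0$, let $W_{ij}:=e^{c_{ij}/\tau}$ on the edges of $B$ and $W_{ij}:=0$ elsewhere. Let $\Lambda$ be the matrix $\operatorname{diag}(e^{-\gamma_i/\tau})-W$ indexed by $B\setminus\{a\}$. If $\Lambda$ is not positive definite, put $v_B:=\infty$. Otherwise let $V$ be the centered Gaussian vector with covariance $\Lambda^{-1}$, and put
\[
v_B:=\tau\log\operatorname{Var}\Big(\sum_jW_{aj}V_j\Big).
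\]
\end{itemize}
The vector $V$ is the Gaussian free field on $B$ with conductances $W$, pinned at $a$, with a mass term of either sign. The following is proved in Appendix~\ref{app:dp}.

\begin{theorem}\label{thm:dp}
For a blockwise linear problem and any $b\in\R$, we have $\beta\le b$ iff $\gamma_o\le0$.
\end{theorem}

So $\beta$ can be found by bisection. Each test needs one local optimization per state and one linear computation per block, in the max-plus sense when $\tau_B=0$. This explains the name of the class. For an RMDP the test involves no Poisson equation, even at the cutvertices, which are not covered by the simplified policy iteration of \cite[Thm.~4]{A}.

The proof also identifies the jump probabilities that attain a finite $v_B$ at positive temperature. They are proportional to $W_{ij}\psi_j$, where $\psi$ is the mean of the field when its value at $a$ is changed to $1$. The identity
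\[
\langle\psi\phi,\Lambda(\psi\phi)\rangle=\tfrac12\sum_{i,j}W_{ij}\psi_i\psi_j(\phi_i-\phi_j)^2\qquad(\phi_a=0)
\]
shows that $(V_i/\psi_i)$ is, up to a constant factor, the pinned free field that \cite[Sec.~6]{A} attaches to this chain.

\section{State rewards and Metropolis--Hastings dynamics}

We now require reversibility only for added rewards $s_{ij}=f_i$. For $h\in\R^\X$ let
\[
H_i(h):=\max_{u\in U_i}\Big(r(i,u)+\sum_jp_{ij}(u)(h_j-h_i)\Big),
\]
and call the maximizing actions {\em greedy} for $h$. The dynamic programming equation is $\beta=f_i+H_i(h)$, $i\in\X$, and a strategy that is greedy for a solution $h$ is optimal. The weaker requirement admits new examples.

\begin{example}\label{ex:metropolis}
Let $P^{(0)}$ be irreducible and reversible, and let $\theta>0$. The controller chooses acceptance probabilities $u_j\in[0,1]$, so that $p_{ij}(u)=p^{(0)}_{ij}u_j$ for $j\ne i$, and
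\[
r(i,u)=-\theta^{-1}\sum_{j\ne i}p^{(0)}_{ij}(u_j\log u_j-u_j+1).
\]
The greedy choice is $u_j=\min(1,e^{\theta(h_j-h_i)})$. This is the Metropolis rule for the target proportional to $\pi^{(0)}_ie^{\theta h_i}$, so the optimal chain is reversible for every $f$. If the graph has a cycle, the problem is not blockwise linear. The jump law within that block can be varied, but the constraints $u_j\le1$ prevent the block from being free.
\end{example}

On suitably connected graphs every example is of this type. The next theorem applies, for instance, to the hypercubes $\{0,1\}^d$ with $d\ge3$ and to the tori $\mathbb{Z}_n^d$ with $d\ge2$ and $n\ge4$. It is proved in Appendix~\ref{app:mh}.

\begin{theorem}\label{thm:mh}
Let $G$ be a connected triangle-free graph on $\X$, of minimum degree at least $3$, which stays connected when any vertex is deleted together with all its neighbors. For $i\neq j$, assume that $p_{ij}(u)=0$ if $ij$ is not an edge, and that $p_{ij}(u)>0$ if $ij$ is an edge and $u$ is greedy for some $h$. Then the following are equivalent.
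\begin{enumerate}
\item[(a)] For every $f\in\R^\X$, the maximum in \eqref{eq:beta} with $s_{ij}=f_i$ is attained at a symmetric flow.
\item[(b)] There are $\theta\ge0$ and continuous nondecreasing functions $a_{ij}:\R\to(0,\infty)$, one for each directed edge, with
\begin{equation}\label{eq:hastings}
a_{ij}(x)=e^{\theta x}a_{ji}(-x),
\end{equation}
such that for every $h$, every action $u$ that is greedy for $h$ at $i$ satisfies $p_{ij}(u)=\rho\,a_{ij}(h_j-h_i)$ for all neighbors $j$ of $i$, with some $\rho=\rho(i,u,h)>0$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:hastings} is the one satisfied by the acceptance rules of Hastings \cite{H} and the balancing functions of Zanella \cite{Z}, for the target $e^{\theta h}$. The factor $\rho$ is a time change, as in Example~\ref{ex:rmdp}. If $\theta=0$, monotonicity makes each $a_{ij}$ constant, and only the time change remains.

We do not have a classification for state rewards on arbitrary graphs. The following example shows that the connectivity assumption cannot simply be dropped.

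\begin{example}
On the complete bipartite graph $K_{3,3}$, give each state two actions of zero reward. They jump to the other side according to two distinct positive distributions, which depend only on the side. For any $h$ there is a greedy strategy using a single action on each side. Its occupation measure has the form $q_{ij}=\nu_i\nu_j/2$ on edges, so (a) holds. For $h=0$ both actions are greedy, so (b) fails.
\end{example}

\appendix

\section{Proof of Lemma \ref{lem:sym}}\label{app:sym}

For symmetric $s$ we have $\langle s,q\rangle=\langle s,\bar q\rangle$, so \eqref{eq:sym} implies optimal reversibility.

Conversely, define $F$ on the symmetric matrices by $F(y):=R(y)$ if $y\ge0$ and $|y|=1$, and $F(y):=-\infty$ otherwise. It is concave and upper semicontinuous. Optimal reversibility says that $\max_y(F(y)+\langle s,y\rangle)=\beta(s)$ for symmetric $s$. By Fenchel's biconjugation theorem \cite[Thm.~12.2]{R}, every flow with $|q|=1$ satisfies
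\[
R(\bar q)=\inf_{s=s^T}\big(\beta(s)-\langle s,q\rangle\big)\ge R(q).
\]
Homogeneity gives \eqref{eq:sym}.

Choose a probability vector in the relative interior of each $D_i$. Its support contains that of every vector in $D_i$, so the resulting TPM is irreducible. Let $q^\circ$ be its occupation measure. By \eqref{eq:sym}, the symmetrization $t$ of $q^\circ$ is feasible, and so has the same support as $q^\circ$. The off-diagonal part of this symmetric support defines $G$. \epf

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Example~\ref{ex:general} shows that (c) implies (b). Concavity and Lemma~\ref{lem:sym} show that (b) implies (a). It remains to deduce (c) from \eqref{eq:sym}. We begin with two elementary facts.

For $i\in B$, let $O_{i,B}$ be the space of vectors supported on $N_B(i)$ with sum zero. A cycle is {\em induced} if it has no chord; triangles are included. For an oriented cycle $C$, let $i^+$ and $i^-$ be the successor and predecessor of $i\in C$. Let $z^C$ be the antisymmetric matrix with rows $z^C_i=e_{i^+}-e_{i^-}$ for $i\in C$ and zero rows elsewhere.

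\begin{lemma}\label{lem:cycles}
Let $B$ be a block with at least three vertices. For each $i\in B$, the rows $z^C_i$, with $C$ an induced cycle of $B$, span $O_{i,B}$. Any two induced cycles of $B$ are linked by a sequence of induced cycles in which consecutive ones share an edge.
\end{lemma}

\begin{proof}
Take distinct $j,k\in N_B(i)$ and a shortest path between them in $B\setminus\{i\}$. Let $j=j_0,\dots,j_n=k$ be the neighbors of $i$ on it, in order. The piece from $j_{l-1}$ to $j_l$, together with $i$, is an induced cycle whose row at $i$ is $\pm(e_{j_l}-e_{j_{l-1}})$. This proves the first claim.

Consecutive cycles of this family share an edge, so any two induced cycles of $B$ through $i$ are linked. The construction also puts every edge of $B$ on an induced cycle. Since $B$ is connected, the second claim follows.
\end{proof}

The second fact is a standard form of Pexider's functional equation.

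\begin{lemma}\label{lem:pexider}
Let $n\ge3$ and let $f_1,\dots,f_n$ be locally integrable on $\R$. If $\sum_lf_l(d_l)=0$ for almost every $d$ with $\sum_ld_l=0$, then $f_l(d)=\theta d+b_l$ almost everywhere, with a common $\theta$ and $\sum_lb_l=0$.
\end{lemma}

\begin{proof}
Use $d_1,\dots,d_{n-1}$ as coordinates. Differentiating in $d_1$ and $d_2$ gives $f_n''=0$ as a distribution. By symmetry each $f_l$ is affine, and substitution gives the rest.
\end{proof}

Let $G$, $q^\circ$ and $t$ be as in Appendix~\ref{app:sym}. All matrices below vanish outside the support of $t$. Let $T_i$ be the linear span of $D_i$, and $D_i^\circ$ the interior of $D_i$ in $T_i$. Let $T$ and $D$ be the sets of matrices whose rows lie in the $T_i$ and in the $D_i$ respectively. Let $Z\subset T$ consist of the matrices with matching row and column sums, let $L\subset Z$ consist of the symmetric ones, and put $S:=D\cap L$.

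Since $q^\circ\in Z$ is interior to $D$ in $T$, the cone $D\cap Z$ spans $Z$. By \eqref{eq:sym}, symmetrization maps $D\cap Z$ into $S$. Consequently
\begin{equation}\label{eq:span}
\bar q\in L\ \text{ for all }q\in Z,\qquad\text{and $S$ spans $L$.}
\end{equation}
Steps 1 to 3 determine the cones $D_i$, and Steps 4 and 5 determine the rewards.

\medskip\noindent{\bf Step 1: each block is rigid or free.}
Use the inner product $\sum_{i,j}x_{ij}y_{ij}/t_{ij}$. Let $\mathcal A$ be the space of antisymmetric matrices with zero row sums. Every matrix $x$ has an orthogonal decomposition
\[
x_{ij}=y_{ij}+z_{ij}+t_{ij}(\phi_i-\phi_j),\qquad y=y^T,\quad z\in\mathcal A.
\]
Suppose $x\in T$. The matrix $(2\phi_it_{ij})$ is in $T$, because $t_i\in T_i$. Subtracting it from $x$ leaves the sum of $z$ and a symmetric matrix, which is therefore an element of $Z$. By \eqref{eq:span}, $z\in T$.

Thus the orthogonal projection onto $\mathcal A$ preserves $T$. It follows that it commutes with the orthogonal projection $\Pi$ onto $T$, and so $\Pi\mathcal A\subset\mathcal A$.

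The projection $\Pi$ acts row by row. If $C$ is an induced cycle, then $\Pi z^C$ lies in $\mathcal A$ and has zero rows off $C$. By antisymmetry, and because $C$ has no chord, it is supported on the edges of $C$. It is therefore a multiple of $z^C$. Hence either $z^C\in T$ or $z^C\perp T$.

Suppose two induced cycles share an edge $ij$. Up to sign their rows at $i$ are $e_j-e_k$ and $e_j-e_l$, which have positive inner product. So the same alternative holds for both. By Lemma~\ref{lem:cycles}, each block $B$ with at least three vertices falls into one of two cases.
\begin{itemize}
\item $O_{i,B}\subset T_i$ for all $i\in B$. We declare $B$ free.
\item $O_{i,B}\perp T_i$ for all $i\in B$. Then each $x\in T_i$ is proportional to $t_i$ on $N_B(i)$. We declare $B$ rigid, with weights $c_{ij}:=t_{ij}$.
\end{itemize}
Single edges are rigid, with the same choice of weights. Let $O_i\subset T_i$ be the sum of the spaces $O_{i,B}$ over the free blocks containing $i$.

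\medskip\noindent{\bf Step 2: extending a row to a symmetric matrix.}
For $x\in T_i$ we construct a symmetric matrix $y=\ext_i(x)$ with $y_i=x$.
\begin{itemize}
\item On the edges of a rigid block $B\ni i$, let $y$ be the multiple of $t$ that agrees with $x$.
\item On a free block $B\ni i$, let $y$ vanish on the edges not incident to $i$.
\item For $B\ni i$ and $v\in B\setminus\{i\}$, let $\X_v$ be the set of vertices whose nearest vertex in $B$ is $v$. Put $y:=\kappa_vt$ on $\X_v\times\X_v$, where $\kappa_v:=y_v(B)/t_v(B)$.
\end{itemize}
The sets $\X_v$ partition $\X\setminus\{i\}$, and every entry of $y$ has now been defined. For $w\in\X_v$ we have $y_w\in\kappa_vt_w+O_w$, so $y\in L$. If $x\ge0$, then $y\ge0$ and all $\kappa_v\ge0$. For a free block $B\ni i$ and $v\in B\setminus\{i\}$, we also have
\begin{equation}\label{eq:vanish}
x_v=0\quad\Longrightarrow\quad y_w=0\ \text{ for all }w\in\X_v.
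\end{equation}

In particular, the map $y\mapsto y_i$ from $L$ to $T_i$ is onto, and hence open. By \eqref{eq:span}, $S$ has nonempty interior $S^\circ$ in $L$. Every $y\in S^\circ$ therefore has $y_i\in D_i^\circ$ for all $i$.

\medskip\noindent{\bf Step 3: there are no constraints within free blocks.}
We claim that
\begin{equation}\label{eq:free}
x\ge0,\quad x\in D_i+O_i\quad\Longrightarrow\quad\ext_i(x)\in S,\ \text{ and so }x\in D_i.
\end{equation}
We use the following standard consequence of separation \cite[Cor.~23.8.1]{R}. If a subspace $M\subset T$ meets the interior of $D$, then any linear functional on $M$ that is nonnegative on $D\cap M$ has the form $\sum_j\mu_j(q_j)$, where $\mu_j$ is linear on $T_j$ and nonnegative on $D_j$. This applies to $M=Z$ and, by Step 2, to $M=L$.

The dual cone of $S$ in $L^*$ is closed and contains no line, so it is generated by its extreme rays. Thus $y\in L$ belongs to $S$ iff every extreme functional is nonnegative at $y$. By the case $M=L$, an extreme functional has the form $y\mapsto\lambda(y_i)$, for some $i$ and some $\lambda$ that is nonnegative on $D_i$. We show that either $\lambda$ vanishes on $O_i$, or $\lambda$ is a positive multiple of a coordinate.

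Suppose $\lambda$ does not vanish on $O_{i,B}$, where $B$ is free. The functional $q\mapsto\lambda(\bar q_i)$ is nonnegative on $D\cap Z$. By the case $M=Z$,
\begin{equation}\label{eq:mu}
\lambda(\bar q_i)=\sum_j\mu_j(q_j)\qquad(q\in Z).
\end{equation}
Restrict this to $L$. By extremality, $\mu_j(y_j)=\alpha_j\lambda(y_i)$ for all $y\in L$, where $\alpha_j\ge0$ and $\sum_j\alpha_j=1$.

If $\alpha_i=1$, then $\mu_i=\lambda$ and all other $\mu_j$ vanish, since the row maps are onto. Taking $q=z^C$ in \eqref{eq:mu} gives $\lambda(z^C_i)=0$ for each induced cycle $C$ of $B$. By Lemma~\ref{lem:cycles} this contradicts the choice of $B$.

So $\alpha_j>0$ for some $j\ne i$. Then $\lambda(x)=0$ whenever row $j$ of $\ext_i(x)$ vanishes. Let $v$ be the vertex of $B$ nearest to $j$. If $v=i$, that row vanishes for all $x\in O_{i,B}$, which is again a contradiction. Hence $v\ne i$, and by \eqref{eq:vanish} we have $\lambda(x)=0$ whenever $x_v=0$. So $\lambda$ is a multiple of $x_v$. The multiple is positive because $\lambda$ is nonzero and nonnegative on $D_i$.

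Now let $x$ be as in \eqref{eq:free}. The matrix $\ext_i(x)$ is nonnegative, and for every $w$ its row $w$ lies in $D_w+O_w$. Both kinds of extreme functional are nonnegative on it, which proves \eqref{eq:free}.

In particular, the map $y\mapsto y_i$ takes $S$ onto $D_i$, and therefore takes $S^\circ$ onto $D_i^\circ$.

\medskip\noindent{\bf Step 4: the logarithm.}
Let $C$ be an induced cycle in a free block $B$. For $i\in C$, let $g_i$ be the derivative of $R_i$ in the direction $z^C_i$. By concavity it exists almost everywhere on $D_i^\circ$ and is locally bounded. It is homogeneous of degree zero.

For $y\in S^\circ$ and small $|\epsilon|$, the matrix $y+\epsilon z^C$ is a feasible flow whose symmetrization is $y$. By \eqref{eq:sym}, its reward is largest at $\epsilon=0$. Since the row maps are onto, this gives
\begin{equation}\label{eq:cycle}
\sum_{i\in C}g_i(y_i)=0\quad\text{for almost every }y\in S^\circ.
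\end{equation}

Fix $i\in C$, and let $x\in T_i$ have $x_{i^+}=x_{i^-}=0$. As $C$ is induced, $x_v=0$ for every other $v\in C$. By \eqref{eq:vanish}, $\ext_i(x)$ has zero rows on $C\setminus\{i\}$. Differentiate \eqref{eq:cycle} in this direction, in the sense of distributions. We find that the derivative of $g_i$ along $x$ vanishes on the convex set $D_i^\circ$. So $g_i$ depends only on the coordinates $i^+$ and $i^-$, and by homogeneity
\[
g_i(x)=f_i\big(\log(x_{i^+}/x_{i^-})\big)\quad\text{almost everywhere}.
\]

Starting from $t_i$, move all the mass on $N_B(i)$ to $i^+$. By \eqref{eq:free}, the extension of this row lies in $S$, and it is positive on exactly one edge of $C$. Hence the edge values $(y_{i,i^+}:i\in C)$ fill the closed positive orthant as $y$ runs over $S$, and the open one as $y$ runs over $S^\circ$. The numbers $\log(y_{i,i^+}/y_{i,i^-})$ are thus constrained only to have sum zero, and each $f_i$ is locally bounded on all of $\R$. Lemma~\ref{lem:pexider} gives
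\begin{equation}\label{eq:log}
g_i(x)=-\tau_C\log\frac{x_{i^+}}{x_{i^-}}+b_i^C,\qquad\sum_{i\in C}b^C_i=0.
\end{equation}
The number $\tau_C$ does not depend on the orientation, and $\tau_C\ge0$ by concavity.

Suppose $C$ and $C'$ share an edge $ij$, and orient them so that their rows at $i$ are $e_j-e_k$ and $e_j-e_l$. If $k=l$, then $\tau_C=\tau_{C'}$ by \eqref{eq:log}. If $k\ne l$, the mixed distributional derivative of $R_i$ in these two directions equals both $-\tau_C/x_j$ and $-\tau_{C'}/x_j$. By Lemma~\ref{lem:cycles}, all induced cycles of $B$ have a common value $\tau_B$.

\medskip\noindent{\bf Step 5: conclusion.}
Let $B$ be free and $i\in B$. By \eqref{eq:log} and Lemma~\ref{lem:cycles}, the function
\[
R_i(x)+\tau_B\sum_{j\in N_B(i)}x_j\log\frac{x_j}{x(B)}
\]
has a constant derivative on $D_i^\circ$ in each direction $\xi\in O_{i,B}$. Write this derivative as $\sum_jb_{ij}\xi_j$.

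The second equation in \eqref{eq:log} says that $b_{ij}-b_{ji}$ sums to zero around each induced cycle of $B$. Splitting along chords gives the same for every cycle. So $b_{ij}-b_{ji}=\phi_j-\phi_i$ for some function $\phi$ on $B$. The weights $c_{ij}:=b_{ij}+\phi_i$ are symmetric and define the same functional on $O_{i,B}$.

With these weights, the function $F_i:=R_i-\sum_{B\ni i}E_{i,B}$ is finite on $D_i$ and locally Lipschitz on $D_i^\circ$, where it has zero derivative along $O_i$. By Step 1, two vectors of $T_i$ with the same value of $m_i$ differ by an element of $O_i$. So on $D_i^\circ$ the value $F_i(x)$ depends only on $m_i(x)$.

The same holds on $D_i$. To see this, add $\epsilon q_i^\circ$ to both vectors and let $\epsilon\downarrow0$, using that an upper semicontinuous concave function is continuous along segments in its domain.

Define $\Phi_i(m_i(x)):=F_i(x)$ for $x\in D_i$, and $\Phi_i:=-\infty$ off $m_i(D_i)$. Then \eqref{eq:form} holds on $D_i$. Suppose the right side of \eqref{eq:form} is finite at some $x\ge0$ supported on $i$ and its neighbors. Then $x\in D_i+O_i$, and so $x\in D_i$ by \eqref{eq:free}. Thus \eqref{eq:form} also holds off $D_i$, and the problem is blockwise linear. \epf

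\section{Proof of Theorem \ref{thm:dp}}\label{app:dp}

We have $\beta\le b$ iff $R(q)-b|q|\le0$ for all flows $q$. Call a flow {\em full} if $q_i(B)>0$ whenever $i\in B$. The occupation measure $q^\circ$ of an irreducible strategy is full, and $R(q+\epsilon q^\circ)\ge R(q)+\epsilon R(q^\circ)$. So it is enough to test full flows.

By Example~\ref{ex:general}, a flow on $G$ consists of its diagonal entries and one flow on each block, and these can be chosen independently. In \eqref{eq:form} they interact only through the $\Phi_i$. All the terms are positively homogeneous. Optimizing from the leaves to the root, we find that the supremum of $R(q)-b|q|$ over full flows with $|q_o|=1$ is $\gamma_o$, provided that
\begin{equation}\label{eq:block}
v_B=\sup\Big\{\sum_{i\in B}E_{i,B}(q_i)+\sum_{i\in B\setminus\{a\}}\gamma_i\,q_i(B)\Big\}
\end{equation}
for each $B$. Here $a=a(B)$, and $q$ runs over the full flows on $B$ with $q_a(B)=1$ and all $E_{i,B}(q_i)$ finite. It remains to verify \eqref{eq:block}, and we may assume that the $\gamma_i$ in it are finite.

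If $B$ is rigid, the only such flow is $q_{ij}=c_{ij}/c_a$, which gives the stated value.

If $\tau_B=0$, the objective is linear, and by continuity we may drop the requirement that $q$ be full. A flow is a nonnegative combination of directed cycles, including those of length two, in which the cycles through $a$ have total weight $1$. If some cycle avoiding $a$ has positive reward, both sides of \eqref{eq:block} are infinite. Otherwise both equal the best reward of a cycle through $a$.

Now let $\tau=\tau_B>0$, and suppose $\Lambda$ is positive definite. Its off-diagonal entries are nonpositive and $B\setminus\{a\}$ is connected, so $\Lambda^{-1}$ has positive entries. Put $\psi_a:=1$, and $\psi:=\Lambda^{-1}(W_{ja})_j>0$ on $B\setminus\{a\}$. Then
\[
(W\psi)_i=e^{-\gamma_i/\tau}\psi_i\quad(i\ne a),\qquad(W\psi)_a=\operatorname{Var}\Big(\sum_jW_{aj}V_j\Big).
\]
Let $p^*_{ij}:=W_{ij}\psi_j/(W\psi)_i$. Every flow satisfies $\sum_{i,j}q_{ij}\log(\psi_j/\psi_i)=0$, so the objective in \eqref{eq:block} equals
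\[
\tau\log(W\psi)_a-\tau\sum_{i,j}q_{ij}\log\frac{q_{ij}}{q_i(B)\,p^*_{ij}}.
\]
The last sum is a nonnegative combination of relative entropies, and it vanishes for the stationary flow of $p^*$. This proves \eqref{eq:block} in this case.

If $\Lambda$ is not positive definite, lower all the $\gamma_i$ by $\eta$. There is an $\eta_0\ge0$ such that the new matrix is positive definite exactly when $\eta>\eta_0$. By the Perron--Frobenius theorem, its kernel at $\eta_0$ is spanned by a positive vector, which is not orthogonal to $(W_{ja})_j$. So the variance tends to infinity as $\eta\downarrow\eta_0$. The right side of \eqref{eq:block} is nondecreasing in the $\gamma_i$, and is therefore infinite. \epf

\section{Proof of Theorem \ref{thm:mh}}\label{app:mh}

For every flow $q$ and every $h$,
\begin{equation}\label{eq:greedy}
R(q)=\sum_i\Big(R_i(q_i)+\sum_jq_{ij}(h_j-h_i)\Big)\le\sum_i|q_i|H_i(h).
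\end{equation}
Equality holds iff each $q_i$ is a nonnegative combination of rows of greedy actions.

\medskip\noindent{\bf (b) implies (a).}
The equation $\beta=f_i+H_i(h)$ has a solution \cite{Ba}. We recall the argument. Let $h^\alpha$ be the optimal $\alpha$-discounted value minus its minimum, and let $P$ be the TPM of an irreducible strategy. Then $\alpha Ph^\alpha\le h^\alpha+2\max|r+f|$. Since $h^\alpha\ge0$ vanishes somewhere, irreducibility keeps it bounded as $\alpha\uparrow1$. A subsequential limit of the discounted equations gives a solution.

By \eqref{eq:greedy}, a strategy that is greedy for this $h$ is optimal. By \eqref{eq:hastings}, it satisfies detailed balance with respect to the weights $e^{\theta h_i}/\rho_i$, where $\rho_i$ is the factor of the action chosen at $i$.

\medskip\noindent{\bf (a) implies (b).}
The function $H_i$ is a convex Lipschitz function of the differences $h_j-h_i$, with $j$ adjacent to $i$. At almost every $h$ all the $H_i$ are differentiable. At such an $h$, every greedy action has $p_{ij}(u)=\partial H_i/\partial h_j=:p_{ij}(h)$ for $j\ne i$. By compactness and the support assumption, $\log p_{ij}(h)$ is locally bounded for each edge $ij$.

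Take $f=-H(h)$. By \eqref{eq:greedy}, the only optimal flow is the occupation measure of the irreducible TPM $(p_{ij}(h))$. So this TPM is reversible. Write $\pi(h)$ for its stationary distribution. Until the last paragraph, all identities hold almost everywhere.

{\em Separation of variables.}
Fix $k$, and let $N[k]$ consist of $k$ and its neighbors. If $i,i'\notin N[k]$ are adjacent, then $\pi_i/\pi_{i'}=p_{i'i}/p_{ii'}$ does not depend on $h_k$. By the connectivity assumption, $\pi_i/\pi_{i'}$ does not depend on $h_k$ for any $i,i'\notin N[k]$.

Let $i,i',k$ be distinct neighbors of $j$. Since $G$ is triangle-free, $i,i'\notin N[k]$. Hence
\[
F_{ii'}:=\log\frac{p_{ji}}{p_{ji'}}=\log\frac{\pi_i\,p_{ij}}{\pi_{i'}\,p_{i'j}}
\]
does not depend on $h_k$. It is therefore a function of $x_i:=h_i-h_j$ and $x_{i'}:=h_{i'}-h_j$ alone.

A third neighbor $k$ always exists, and $F_{ii'}=F_{ik}-F_{i'k}$. Freezing $x_k$ at a typical value shows that $F_{ii'}$ is a function of $x_i$ plus a function of $x_{i'}$. The same identity shows that the part of $F_{ik}$ depending on $x_k$ is, up to a constant, the same for all $i$. So there are positive functions $a_{ji}$, with locally bounded logarithms, such that
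\[
p_{ji}(h)=\rho_j(h)\,a_{ji}(h_i-h_j).
\]

{\em A common exponent.}
Put $\delta_{ij}(x):=\log a_{ij}(x)-\log a_{ji}(-x)$. By detailed balance, $\delta_{ij}(h_j-h_i)$ sums to zero around every cycle. By Lemma~\ref{lem:pexider}, the $\delta_{ij}$ along a cycle are affine with a common slope.

The graph has no cutvertex. Indeed, each component of $G\setminus\{k\}$ contains a vertex outside $N[k]$, and these vertices form a connected set. So any two edges lie on a common cycle, and $\delta_{ij}(x)=\theta x+\phi_j-\phi_i$ for a single $\theta$ and some $\phi$. Replacing $a_{ij}$ by $e^{\phi_i}a_{ij}$ gives \eqref{eq:hastings}.

{\em Monotonicity.}
Fix $i$, write $x_j:=h_j-h_i$, and let $A_{ij}$ be a primitive of $a_{ij}$. The variables $A_{ij}(x_j)$ are locally bi-Lipschitz coordinates ranging over a product of intervals. In these coordinates all partial derivatives of $H_i$ equal $\rho_i$. Hence $H_i=\Psi(\sum_jA_{ij}(x_j))$, where $\Psi$ is locally Lipschitz and $\Psi'>0$.

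Fix a neighbor $j$, and abbreviate $a=a_{ij}$ and $A=A_{ij}$. Let $w:=\sum_{k\ne j}A_{ik}(x_k)$, which ranges over an open interval $I$. Since $H_i$ is convex and its partial derivatives are probabilities, for almost all $x<x'$ and $w\in I$ we have
\begin{equation}\label{eq:mono}
\Psi'(w+A(x))\,a(x)\le\Psi'(w+A(x'))\,a(x')\le1.
\end{equation}
For a typical $x$, the function $\Psi$ is thus Lipschitz on $I+A(x)$. As $H_i\to\infty$ when another coordinate $x_k\to\infty$, the interval $I$ is unbounded above.

If $a(x')<a(x)$ for a typical pair $x<x'$, then by \eqref{eq:mono} the function $\Psi'$ grows by at least the factor $a(x)/a(x')>1$ with each step of length $A(x')-A(x)$. This contradicts the upper bound in \eqref{eq:mono}. So every $a_{ij}$ has a nondecreasing version.

Now $\log a_{ij}(x)$ and $-\log a_{ji}(-x)$ are nondecreasing and have sum $\theta x$. Therefore $\theta\ge0$, both are continuous, and \eqref{eq:hastings} holds for all $x$.

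{\em All greedy actions.}
Let $h$ be arbitrary and let $u$ be greedy for $h$ at $i$. The vector $(p_{ij}(u))_j$, indexed by the neighbors of $i$, is a subgradient of $H_i$ in the variables $x_j$. The subdifferential of a finite convex function is the convex hull of the limits of its gradients along any set of full measure \cite[Thms.~25.5 and 25.6]{R}. By continuity of the $a_{ij}$, each such limit is a nonnegative multiple of $(a_{ij}(h_j-h_i))_j$. The same is then true of $(p_{ij}(u))_j$, and the multiple is positive by the support assumption. \epf

\end{document}
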